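# Traps in SAQNN: Local Minima of a Universal Approximator in One and Several Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral Adaptive Quantum Neural Network (SAQNN) of Tang, Zhang and Sun outputs the modulus of a truncated Fourier series. Suitable parameters approximate any $[0,1]$-valued target in $L_2$. We ask whether every locally optimal choice of the Fourier coefficients does so. For the mean squared error and the frequency set $\|j\|_\infty\le k$, the answer is yes exactly when there is one input variable. With $d\ge2$ variables, every smooth, positive, periodic product target has, for all large $k$, a local minimum whose relative error tends to $\beta\approx0.286$. A fixed Lipschitz neighbourhood of each positive constant target has local minima of relative error at least $1/4$ for every $k$. For fixed $d\ge2$ and a large number $n$ of layers, we also construct exactly representable targets, depending on $n$, with $2^{\Omega(n/\log^d n)}$ separated local minima whose relative error is bounded away from zero.

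## 1. Introduction

Quantum machine learning uses parameterized quantum circuits as trainable models. The approximation theory of these quantum neural networks (QNNs) now includes both universality theorems and explicit rates (Schuld et al., 2021; Yu et al., 2024).

Tang, Zhang and Sun (2026) give a particularly transparent construction. Their model, SAQNN, places a Fourier series in one amplitude of a circuit and reads out its modulus. They prove that good parameters exist, and they list the local minima of the model as an open problem.

Training is a local search, so the natural strengthening of their guarantee is that *every local minimum* approximates the target once the circuit is large enough. This is plausible, because each Fourier coefficient can be adjusted independently, and without the modulus the loss would be a convex quadratic. We show that the strengthening holds in one variable and fails in every higher dimension, even for a constant target.

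### 1.1. Related research

**Classical Models.** Fitting the modulus of a Fourier series is Fourier phase retrieval with known support. Its hidden convexity in one variable is known (Huang et al., 2016). Legat et al. (2023) exclude spurious local minima for a quadratic loss on univariate sums of squares, and Blekherman et al. (2024) study that loss on other varieties. Our Theorem 1(a) is a short counterpart of the univariate results for the SAQNN loss. Theorem 1(b) follows the idea of Grothendieck-type inequalities for local optima (Mei et al., 2017).

In two variables, stagnation of iterative algorithms and its link with phase vortices have long been observed (Fienup & Wackerman, 1986; Aagedal et al., 1996). Our counting argument borrows two ideas: optimizing over phases (Waldspurger et al., 2015), and finding local minimizers in homotopy classes (Rubinstein & Sternberg, 1996). We know of no earlier proof that a fixed target has local minima of constant error at all large bandwidths, nor of a count comparable to Theorem 4.

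**Quantum Models.** You & Wu (2021) design datasets on which under-parameterized QNNs have exponentially many local minima. Anschuetz & Kiani (2022) find poor local minima in shallow random models. Over-parameterization can remove such minima (Larocca et al., 2023). In Theorems 2 and 3 the target is fixed, the loss is the population loss, and the traps persist however many Fourier layers are added by raising the bandwidth.

### 1.2. Our results

Let $\mathbb T^d=[-\pi,\pi]^d$ be the torus with normalized measure. Let $\mathcal T_k$ be the complex span of the $n=(2k+1)^d$ functions $e^{ij\cdot x}$ with $\|j\|_\infty\le k$. This is the spectrum in the universality theorem of Tang et al., with one layer per frequency. The circuit outputs $|p|$ for some $p\in\mathcal T_k$, and its loss on a target $f\ge0$ is
$$L_f(p)=\big\||p|-f\big\|_2^2 .$$
The *relative error* of $p$ is $L_f(p)^{1/2}/\|f\|_2$.

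A *trap* is a nonempty compact set $\mathcal M\subset\mathcal T_k$ with two properties. On $\mathcal M$, the loss is constant and exceeds its global minimum. On the rest of some neighbourhood of $\mathcal M$, the loss is strictly larger. So a trap consists of local minimizers, and no continuous path leaves it without raising the loss.

The first theorem records what local optimality does guarantee.

**Theorem 1.** *Let $f\ge0$ be square-integrable, and let $p$ be a local minimizer of $L_f$ on $\mathcal T_k$.*

*(a) If $d=1$, then $p$ is a global minimizer.*

*(b) For every $d$, we have $L_f(p)\le\frac12\big(\|f\|_2^2+\min L_f\big)$.*

Our main results are the next three theorems. Put
$$\tau=\int_{\mathbb T^2}\sqrt{1+\cos x_1\cos x_2}\;dx\approx0.958,\qquad \beta=\sqrt{1-\tau^2}\approx0.286 .$$

**Theorem 2.** *Let $d\ge2$ and $f(x)=f_1(x_1)\cdots f_d(x_d)$, where each $f_i$ is positive, $2\pi$-periodic and $C^\infty$. For all sufficiently large $k$, the loss $L_f$ has a trap of relative error $\beta+O(1/n)$. If $f$ is constant, there is a trap of relative error exactly $\beta$ for every $k\ge1$.*

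**Theorem 3.** *For each $d\ge2$ there is $\delta>0$ with the following property. Let $b>0$, and let $f$ be periodic with $\|f-b\|_\infty+\operatorname{Lip}(f)\le\delta b$. Then for every $k\ge1$, the loss $L_f$ has a trap of relative error at least $1/4$.*

**Theorem 4.** *For each $d\ge2$ there is $c>0$ with the following property. For all large $k$, some $f\in\mathcal T_k$ with $0\le f\le1$ has at least $2^{cn/\log^dn}$ pairwise disjoint traps, each of relative error at least $c$.*

*More generally, fix $\alpha\in(0,1]$ and replace the spectrum by any $\Lambda\subset\mathbb Z^d$ with $\{\|j\|_\infty\le\alpha k\}\subset\Lambda\subset\{\|j\|_\infty\le k\}$. The same statement then holds with $2^{c\sqrt{|\Lambda|}}$ traps, where $c=c(d,\alpha)$.*

These results have three consequences.

- For $d=1$, every approximation rate of $\mathcal T_k$ is attained by every local minimizer.
- For the targets of Theorem 2, the best error decays faster than any power of $n$. The relative error of the worst local minimizer stays between $\beta-o(1)$ and $1/\sqrt2+o(1)$.
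- Small constants lie in every Sobolev unit ball. So for $d\ge2$, no smoothness assumption gives a convergence rate valid for all local minimizers.

### 1.3. Organization

Section 2 relates circuit parameters to coefficients and collects standard tools. Section 3 describes the traps, Section 4 works out two examples, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2. Preliminaries

We use the real inner product $\langle h,h'\rangle=\operatorname{Re}\int h\overline{h'}$, and $P$ denotes the orthogonal projection onto $\mathcal T_k$. We write $\operatorname{sgn}w=w/|w|$, with $\operatorname{sgn}0=1$.

### 2.1. From circuit parameters to Fourier coefficients

The state preparation block of SAQNN produces a real unit vector $(a_r(\boldsymbol\theta))_{r\ge0}$, in which $a_0$ is a padding amplitude. With phases $\phi_r$ and rescale coefficient $a$, the output is $|p|$, where
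$$p(x)=a\Big(\sum_{r=1}^n a_r^2e^{i\phi_r}e^{ij^{(r)}\cdot x}+\sum_{r>n}a_r^2\Big).$$
Every $p\in\mathcal T_k$ whose coefficients have $\ell_1$ norm at most $a$ arises in this way (Tang et al., 2026, Appendix A).

**Lemma 5.** *Let $0\le f\le1$. If $a$ is free, or is fixed with $a\ge\sqrt n$, then every trap is reached by circuit parameters, and no continuous path of parameters leaves it without raising the loss. Conversely, a locally optimal parameter vector with $a>0$ and all $a_r\ne0$ gives a local minimizer on $\mathcal T_k$.*

*Proof.* At a local minimizer $p$, differentiating $L_f(sp)$ at $s=1$ gives
$$\|p\|_2^2=\int f|p|,\qquad L_f(p)=\|f\|_2^2-\|p\|_2^2. \tag{1}$$
Hence $\|p\|_2\le1$, and the coefficients have $\ell_1$ norm at most $\sqrt n$. The first claim follows because $p$ depends continuously on the parameters.

The numbers $a_r^2$ are products of factors $\cos^2(\theta_i/2)$ and $\sin^2(\theta_i/2)$ along a binary tree. Where none vanishes, $\boldsymbol\theta\mapsto(a_r^2)$ is a local diffeomorphism onto the open simplex. The padding amplitude absorbs the normalization, so the map from parameters to $p$ is open there. ∎

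### 2.2. Trigonometric polynomials

**Lemma 6** (see Zygmund, 2002). *Let $h\in\mathcal T_k$. The constants below depend only on $d$ and $q$.*

1. *(Bernstein) $\|\partial_ih\|_q\le k\|h\|_q$ for $1\le q\le\infty$.*
2. *(M. Riesz) $\|P\|_{L_q\to L_q}\le C$ for $1<q<\infty$.*
3. *For a grid of $k^d$ cubes $B$ of side $2\pi/k$ and $1\le q<\infty$, we have $k^{-d}\sum_B\sup_B|h|^q\le C\|h\|_q^q$.*
4. *(Fejér–Riesz) For $d=1$, every nonnegative element of $\mathcal T_{2k}$ equals $|p|^2$ for some $p\in\mathcal T_k$.*

Item 3 follows from item 1 and the bound $\sup_B|h|\le\sum_{\nu\in\{0,1\}^d}(2\pi/k)^{|\nu|}\operatorname{avg}_B|\partial^\nu h|$.

### 2.3. Derivatives of the loss

A nonzero $p\in\mathcal T_k$ is nonzero almost everywhere, so
$$\tfrac12\nabla L_f(p)=p-P(f\operatorname{sgn}p).$$
The Hessian of $|\cdot|$ at $w\in\mathbb C\setminus\{0\}$ is the nonnegative form
$$H(w)[h,h]=\frac{(\operatorname{Im}\bar wh)^2}{|w|^3}=\frac{|h|^2}{2|w|}-\operatorname{Re}\frac{\bar w^2h^2}{2|w|^3}. \tag{2}$$
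We write
$$Q_{p,f}(h,h')=\langle h,h'\rangle-\int f\,H(p)[h,h'],\qquad Q_{p,f}(h)=Q_{p,f}(h,h).$$
Lemma 10 shows that this is half the Hessian of $L_f$ wherever we use it as such.

## 3. Trap construction and analysis

### 3.1. Structure of the vortex lattice

For $d\ge2$ define
$$\Phi(\xi)=\sqrt2\,(\cos\xi_1\cos\xi_2+i\sin\xi_1\sin\xi_2)\,e^{i(\xi_3+\dots+\xi_d)}.$$
It has four frequencies $\sigma=(\pm1,\pm1,1,\dots,1)$, with coefficients $\Phi_\sigma=\frac12e^{-i\pi\sigma_1\sigma_2/4}$. Also
$$|\Phi|^2=1+\cos2\xi_1\cos2\xi_2,\qquad\|\Phi\|_2=1,\qquad\|\Phi\|_1=\tau .$$
Its zeros in the $(\xi_1,\xi_2)$-plane are nondegenerate and form a lattice of vortices.

Expand the square root in the definition of $\tau$. The odd terms integrate to zero and the nonconstant even terms are negative. Thus $\tau\le1-\frac1{32}-\frac{45}{8192}$, which gives $\beta>0.26$.

**Lemma 7.** *The projection of $\operatorname{sgn}\Phi$ onto $\mathcal T_1$ is $\tau\Phi$. The form $\mathsf Q=Q_{\tau\Phi,1}$ is nonnegative on $\mathcal T_1$, and its kernel is*
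$$Z=\operatorname{span}_{\mathbb R}\{i\Phi,\ \partial_1\Phi,\ \partial_2\Phi\}.$$

The kernel consists only of symmetries, namely a global phase and two translations. The proof is in Appendix B.

### 3.2. Traps at every bandwidth

The frequencies of $\Phi(kx)$ sit at corners of the spectrum of $\mathcal T_k$. Deforming the lattice slowly would mean modulating its phase or position by a real function of $x$. At a corner, the available modulations have spectrum in a single orthant, and a real function with such a spectrum is constant. This makes the lattice rigid, uniformly in $k$.

For a product target, let $\psi_i$ be the conjugate function of $\log f_i$. Then $g_i=f_ie^{i\psi_i}$ and $1/g_i$ are smooth and have only nonnegative frequencies. Set
$$X_i(x)=kx_i-\psi_i(x_i),\qquad p^*(x)=\tau f(x)\,\Phi(X(x)). \tag{3}$$
The correction $\psi_i$ moves the sidebands created by $f$ inside the spectrum. Appendix C finds a trap near the family obtained from $p^*$ by the three symmetries. Appendix D treats nearly constant targets that need not be products.

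### 3.3. Number of traps

For Theorem 4, the target is a sum of small crater-shaped bumps. Each crater can hold a vortex of either orientation. The vortex cannot cross the rim without raising the loss, and it causes a fixed error because the floor of the crater is positive. Appendix E shows that the orientations can be chosen independently.

## 4. Worked examples

**A constant target.** Let $d=2$ and $f\equiv\frac12$, and take $a=\tau$. Put $a_r^2=\frac14$ on the four frequencies $(\pm k,\pm k)$, with phase $-\pi/4$ when the signs agree and $\pi/4$ otherwise. The output is
$$\tfrac\tau2\sqrt{1+\cos2kx_1\cos2kx_2}.$$
For every $k$ this is a local minimum with mean squared error $\beta^2/4\approx0.0205$, although one frequency fits the target exactly.

**A benchmark of Tang et al.** Their first test function is $f=\exp(-\sin^2(x_1/2)-\sin^2(x_2/2))$. It satisfies the hypotheses of Theorem 2, with $\psi_i=\frac12\sin x_i$. Here $\|f\|_2^2=e^{-2}I_0(1)^2$, where $I_0$ is the modified Bessel function. So for large $k$ there are traps whose mean squared error tends to about $0.0178$. For comparison, they report a test error of $7.2\times10^{-4}$ with 49 layers.

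## 5. Summary

The universal approximation property of SAQNN extends to all local minimizers in coefficient space exactly when $d=1$. In higher dimensions the modulus readout supports stable vortices. They cause a constant error at arbitrarily large bandwidth, and they can produce nearly exponentially many traps.

Several questions remain. We have not estimated how often a random initialization reaches a trap. Theorems 2 and 3 use the corners of the cubic spectrum, so among our constructions only Theorem 4 covers the Euclidean balls used in the Sobolev analysis of Tang et al. The Chebyshev variant is not treated. The exact worst-case constant between $\beta$ and $1/\sqrt2$ is also open.

## A. Proof of Theorem 1

We may assume $f\ne0$. Then $p\neq0$, since a small positive constant has lower loss than $0$. Let $h$ be a global minimizer.

**(a)** Suppose $L_f(h)<L_f(p)$. By Fejér–Riesz, there are $p_\nu\in\mathcal T_k$ with
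$$|p_\nu|^2=(1-1/\nu)|p|^2+|h|^2/\nu .$$
The functional $w\mapsto\int(w-2f\sqrt w+f^2)$ is convex, so $L_f(p_\nu)<L_f(p)$. It remains to choose the $p_\nu$ so that a subsequence tends to $p$.

Multiply by $e^{ikx}$ to identify $\mathcal T_k$ with the polynomials of degree at most $2k$ in $z=e^{ix}$. Each is a constant times $2k$ factors $\lambda z+\mu$ with $|\lambda|^2+|\mu|^2=1$, allowing roots at $\infty$. Pass to a subsequence along which the factors and the constants of $p_\nu$ converge. The limit $\tilde p$ satisfies $|\tilde p|=|p|$ on the circle.

Reflecting a factor to $\bar\mu z+\bar\lambda$ preserves its modulus on the circle and sends its root $\zeta$ to $1/\bar\zeta$. The roots of the polynomial $z^{2k}|p|^2$ are those of $p$ together with their reflections. Hence $p$ and $\tilde p$ have equally many roots in each set $\{\zeta,1/\bar\zeta\}$.

It follows that $p$ arises from $\tilde p$ by reflecting some factors and multiplying by a unimodular constant. Applying the same operations to $p_\nu$ preserves $|p_\nu|$ and gives $p_\nu\to p$. This contradicts local minimality.

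**(b)** For $w\ne0$, the average of $|w+se^{i\vartheta}w'|-|w|$ over $\vartheta$ is nonnegative and equals $s^2|w'|^2/(4|w|)+o(s^2)$. Average the inequality $L_f(p+se^{i\vartheta}h)\ge L_f(p)$ over $\vartheta$, divide by $s^2$, and apply Fatou's lemma. This gives $\int f|h|^2/|p|\le2\|h\|_2^2$. By (1) and Cauchy–Schwarz,
$$\|h\|_2^4=\Big(\int f|h|\Big)^2\le\int f|p|\cdot\int\frac{f|h|^2}{|p|}\le2\|p\|_2^2\|h\|_2^2 .$$
So $\|p\|_2^2\ge\frac12\|h\|_2^2$, and (1) gives the claim. ∎

## B. Proof of Lemma 7

First let $d=2$, and write $R=|\Phi|$. The zeros of $\Phi$ are nondegenerate, so $1/R$ is integrable.

The shifts $\xi_i\mapsto\xi_i+\pi$ change the sign of $\Phi$ and preserve $\mathsf Q$. Hence $\mathcal T_1$ splits $\mathsf Q$-orthogonally into the corner space $E=\operatorname{span}\{e^{i(\pm\xi_1\pm\xi_2)}\}$, the two edge spaces $\operatorname{span}\{e^{\pm i\xi_i}\}$, and the constants.

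**The projection.** By these shifts, the projection of $\operatorname{sgn}\Phi$ lies in $E$. Its real part is even in both variables, and its imaginary part is odd in both. The shift by $(\pi/2,\pi/2)$ exchanges the two parts. So the projection is a real multiple of $\Phi$, and the multiple is $\langle\operatorname{sgn}\Phi,\Phi\rangle=\tau$.

**The corner space.** We have
$$\mathsf Q(h)=\|h\|_2^2-\tau^{-1}\int w^2/R^3,\qquad w=\operatorname{Im}\bar\Phi h .$$
The following table lists a real orthonormal basis of $E$. Its last column gives the signs of $w$ under $\xi_1\mapsto-\xi_1$, under $\xi_2\mapsto-\xi_2$, and under the shift by $(\pi/2,\pi/2)$.

| | $h$ | $w$ | signs |
|---|---|---|---|
| 1 | $\Phi$ | $0$ | |
| 2 | $i\Phi$ | $R^2$ | $+++$ |
| 3 | $\bar\Phi$ | $-\sin2\xi_1\sin2\xi_2$ | $--+$ |
| 4 | $i\bar\Phi$ | $\cos2\xi_1+\cos2\xi_2$ | $++-$ |
| 5 | $\partial_1\Phi$ | $\sin2\xi_2$ | $+--$ |
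| 6 | $\partial_2\Phi$ | $\sin2\xi_1$ | $-+-$ |
| 7 | $i\partial_1\Phi$ | $-\sin2\xi_1\cos2\xi_2$ | $-++$ |
| 8 | $i\partial_2\Phi$ | $-\cos2\xi_1\sin2\xi_2$ | $+-+$ |

The three maps preserve $R$, and the sign patterns are distinct. So $\mathsf Q$ is diagonal in this basis.

Entry 1 equals $1$, and entry 2 equals $0$. When $\sin2\xi_2\ne0$, the function $R$ is smooth in $\xi_1$. From $\partial_1^2\Phi=-\Phi$ we get $\partial_1^2R=w_5^2/R^3-R$. Integrating shows that entry 5 equals $0$, and entry 6 is symmetric.

Entries 3 and 4 are positive, because $w_3^2+w_4^2=w_2^2$ and neither term vanishes identically. Entries 7 and 8 are positive, because $|w_7|<|w_6|$ and $|w_8|<|w_5|$ almost everywhere. So $\mathsf Q\ge0$ on $E$, with kernel $Z$.

**The other spaces.** The integrand of $\mathsf Q$ is pointwise a real quadratic form in $h$. Therefore
$$\mathsf Q(h)=\mathsf Q(h\cos\xi_i)+\mathsf Q(h\sin\xi_i).$$
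Let $0\ne h\in\operatorname{span}\{e^{\pm i\xi_1}\}$ and take $i=2$. Both functions on the right lie in $E$.

The function $h\cos\xi_2$ has equal coefficients at $(\sigma_1,1)$ and $(\sigma_1,-1)$. Elements of $Z$ have $\sigma$-th coefficient in $i\Phi_\sigma\mathbb R$, and for these two frequencies the lines meet only at $0$. So $h\cos\xi_2\notin Z$, and $\mathsf Q(h)>0$. The other edge space is symmetric. The same identity reduces constants to edges.

**Dimension $d\ge3$.** Let $\xi'=(\xi_3,\dots,\xi_d)$ and $\tilde h=e^{-i(\xi_3+\dots+\xi_d)}h$. Then $\mathsf Q(h)$ is the average over $\xi'$ of the two-dimensional form at $\tilde h(\cdot,\xi')$, so it is nonnegative.

It vanishes exactly when every slice lies in the two-dimensional kernel. In that case each corner coefficient of the slice, divided by $i\Phi_\sigma$, is a real trigonometric polynomial in $\xi'$ with only nonpositive frequencies. It is therefore constant, and $h\in Z$. ∎

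## C. Proof of Theorem 2

Constants may depend on $d$ and $f$, but not on $k$. We take $k$ large, and call a quantity *negligible* if it is $O(k^{-N})$ for every $N$. When $f$ is constant, all statements below hold for every $k\ge1$, and all negligible terms are zero.

For $t\in\mathbb T^3$, put
$$p_t^*=\tau fe^{it_0}\Phi(X_1+t_1,X_2+t_2,X_3,\dots,X_d),\qquad p_t=Pp_t^*,$$
and let $Z_t=\operatorname{span}_{\mathbb R}\{\partial_{t_l}p_t^*:l=0,1,2\}$. The parameter $t_0$ is a global phase, and $t_1,t_2$ add constants to $\psi_1,\psi_2$. So it suffices to prove the lemmas at $t=0$, and they hold uniformly in $t$.

For a fixed smooth periodic $\chi$, repeated integration by parts gives
$$\Big|\int_{\mathbb T}\chi\,e^{imX_i-ilx_i}\Big|\le C_N(|m|k)^{-N}\qquad\text{if }m\ne0\text{ and }|mk-l|\ge|m|k/2. \tag{4}$$
Indeed, once $k\ge4\|\psi_i'\|_\infty$, the phase has derivative at least $|m|k/4$ in modulus, and its higher derivatives are $O(|m|)$.

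For $W\in L_1(\mathbb T^d)$, we integrate $W(X)$ against smooth product functions by expanding $W$ in its Fourier series. This is justified because the Fejér means converge in $L_1$, the image measure of $X$ has bounded density, and the resulting series converge absolutely by (4).

**Lemma 8.** *The quantities $\|p_t-p_t^*\|_{C^1}$, $\ L_f(p_t)-\beta^2\|f\|_2^2$ and $\|\nabla L_f(p_t)\|_2$ are negligible.*

*Proof.* The function $f_ie^{-iX_i}=g_ie^{-ikx_i}$ has no frequencies below $-k$, and its part above $k$ is negligible in $C^1$. Its conjugate behaves symmetrically. Since $p^*$ is a sum of four products of such functions, the first claim follows.

By (4), the integral $\int f^2(\tau|\Phi(X)|-1)^2$ differs negligibly from
$$\|f\|_2^2\int(\tau|\Phi|-1)^2=\beta^2\|f\|_2^2 .$$
This gives the second claim.

By Lemma 7, every frequency $m$ of $\operatorname{sgn}\Phi-\tau\Phi$ has some $|m_i|\ge2$. So (4) makes $P(f\operatorname{sgn}p^*-p^*)$ negligible. Finally, $|\operatorname{sgn}p_0-\operatorname{sgn}p^*|\le2|p_0-p^*|/|p^*|$ is negligible in $L_1$. This gives the third claim. ∎

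**Lemma 9.** *If $h\in\mathcal T_k$ is orthogonal to $Z_t$, then $Q_{p_t^*,f}(h)\ge c\|h\|_2^2$.*

*Proof.* For $\sigma\in\{0,\pm1\}^d$, let $h^\sigma$ be the part of $h$ whose frequencies have sign pattern $\sigma$. Define
$$Vh(x,\xi)=\sum_\sigma h^\sigma(x)\,e^{i\sigma\cdot(\xi-X(x))}.$$
Then $V$ is an isometry into $L_2(\mathbb T^d)\otimes\mathcal T_1$. It satisfies $V\bar h=\overline{Vh}$ and $Vh(x,X(x))=h(x)$.

*Step 1: reduction to $\mathcal T_1$.* Let $W\in L_1$ be $\pi$-periodic in each variable. We claim that for unit vectors $h,h'\in\mathcal T_k$,
$$\int W(X)\,h\overline{h'}\,dx=\iint W(\xi)\,Vh\,\overline{Vh'}\,d\xi\,dx+\text{negligible}. \tag{5}$$
Consider one variable, with $W=e^{2im\xi}$, $h=e^{ijx}$ and $h'=e^{ij'x}$. Let $\sigma,\sigma'$ be the signs of $j,j'$. If $\sigma'-\sigma=2m$, the two integrals are equal. Otherwise the double integral is zero, and there are three cases for the single integral.

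- If $m=0$, it is zero, since $j\ne j'$.
- If $m=\pm1$, then $\pm(j'-j)\le k$, and (4) applies.
- If $|m|\ge2$, then (4) applies, since $|j'-j|\le2k$.

In $d$ variables both integrals factor over the coordinates. Summing over $m$ and the $n^2$ pairs $(j,j')$ proves (5).

Now $fH(p^*)=\tau^{-1}H(\Phi(X))$. Apply (5) to the two terms in (2), with $h'=h$ and $h'=\bar h$. For $\|h\|_2=1$ we obtain
$$Q_{p^*,f}(h)=\eta^2+\text{negligible},\qquad\eta^2=\int\mathsf Q\big(Vh(x,\cdot)\big)\,dx .$$

*Step 2: rigidity.* Write $(z_0,z_1,z_2)=(i\Phi,\partial_1\Phi,\partial_2\Phi)$. By Lemma 7, there are real functions $s_l(x)$ with
$$\Big\|Vh-\sum_ls_l(x)z_l(\xi)\Big\|_2\le C\eta .$$
For each of the four frequencies $\sigma$ of $\Phi$, the function
$$F_\sigma=\frac{h^\sigma e^{-i\sigma\cdot X}}{i\Phi_\sigma f}$$
is therefore within $C\eta$ of the real function $(s_0+\sigma_1s_1+\sigma_2s_2)/f$.

Up to a constant, $F_\sigma$ is the product of $h^\sigma e^{-ik\sigma\cdot x}$ with the factors $1/g_i$ for $\sigma_i=-1$ and $1/\bar g_i$ for $\sigma_i=1$. So its spectrum lies in the orthant $\{l:\sigma_il_i\le0\text{ for all }i\}$. Consequently $\int(F_\sigma-\int F_\sigma)^2=0$, and
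$$\Big\|F_\sigma-\int F_\sigma\Big\|_2\le\sqrt2\,\|\operatorname{Im}F_\sigma\|_2\le C\eta .$$
Using all four $\sigma$, each $s_l/f$ is within $C\eta$ of a real constant. Hence $\|Vh-f(x)z(\xi)\|_2\le C\eta$ for some $z\in Z$.

Substituting $\xi=X(x)$ is an operator of norm at most $3^{d/2}$ on $L_2\otimes\mathcal T_1$. So $\operatorname{dist}(h,Z_0)\le C\eta$. For a unit vector $h\perp Z_0$ this distance is $1$, and thus $\eta\ge1/C$. ∎

**Lemma 10.** *There is $\delta_0>0$ with the following property. For every bounded $\tilde f$, the loss $L_{\tilde f}$ is $C^2$ on $\{p\in\mathcal T_k:\|p-p_t\|_\infty<\delta_0\}$, with Hessian $2Q_{p,\tilde f}$. On this set, for conjugate exponents $q,q'\in(1,\infty)$ and $h,h'\in\mathcal T_k$,*
$$\big|(Q_{p,\tilde f}-Q_{p_t^*,f})(h,h')\big|\le C_q\big(\|p-p_t^*\|_\infty^{1/2}+\|\tilde f-f\|_\infty\big)\|h\|_q\|h'\|_{q'} .$$

*Proof.* Use $X$ as coordinates. By Bernstein's inequality and Lemma 8, the function $p/(\tau f)$ is within $C\delta_0$ of $\Phi$ in $C^1$.

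Fix $X_3,\dots,X_d$. For small $\delta_0$, this function is uniformly bi-Lipschitz on a disc of fixed radius about each zero of $\Phi$, and it is bounded away from zero elsewhere. Since $|w|^{-3/2}$ is locally integrable in the plane,
$$\operatorname{avg}_B|p|^{-3/2}\le C \tag{6}$$
for every cube $B$ of side $2\pi/k$. The same bound holds for $p^*$.

We have $\|H(w)\|=1/|w|$, and
$$\|H(w)-H(w')\|\le C|w-w'|^{1/2}\big(|w|^{-3/2}+|w'|^{-3/2}\big). \tag{7}$$
For $|w-w'|\le|w|/2$ this follows from the mean value theorem. Otherwise it follows from the triangle inequality.

Lemma 6(3) and Hölder's inequality give
$$\int|W||h||h'|\le C\max_B\operatorname{avg}_B|W|\cdot\|h\|_q\|h'\|_{q'} .$$
Apply this to $W=(\tilde f-f)H(p)+f(H(p)-H(p^*))$ and use (6) and (7). This proves the stated bound.

Let $p$ and $p+h$ lie in the set. By (6) and Fubini's theorem, the segment from $p(x)$ to $p(x)+h(x)$ avoids $0$ for almost every $x$. So
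$$\operatorname{sgn}(p+h)-\operatorname{sgn}p=\int_0^1H(p+sh)h\,ds\quad\text{almost everywhere.}$$
By (6) and (7), $H(p)$ depends continuously on $p$ in $L_1$. Hence $L_{\tilde f}$ is $C^2$ with the stated Hessian. ∎

*Proof of Theorem 2.* Let $M=\{p_t:t\in\mathbb T^3\}$, and let $N$ be its closed $L_2$-neighbourhood of radius $\rho$ in $\mathcal T_k$. Write $p\in N$ as $p_t+h$, with $p_t$ a nearest point of $M$. Then $h\perp Z_t$ and $\|h\|_\infty\le\sqrt n\,\rho$.

If $\sqrt n\,\rho$ is small enough, Lemmas 8–10 and Taylor's formula give
$$L_f(p)\ge\beta^2\|f\|_2^2+\tfrac c2\|h\|_2^2-\text{negligible}. \tag{8}$$
For constant $f$ the last term is zero and the global minimum is $0$. So $M$ is a trap of relative error $\beta$.

In general take $\rho=1/n$. For large $k$, (8) shows that the loss at distance $\rho$ from $M$ exceeds its values on $M$. The minimizers of $L_f$ on $N$ therefore form a compact subset of the interior of $N$. Their relative error is $\beta+O(1/n)$. The global minimum is at most $\|f-Pf\|_2^2\to0$, so they form a trap. ∎

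## D. Proof of Theorem 3

By scaling, take $b=1$. We use $p_t$ and $Z_t$ from Appendix C for the constant target $1$, and fix $q=2d$. Constants depend only on $d$. The task is to control the perturbed minimizer in the supremum norm, uniformly in $k$.

**Step 1: inverting the Hessian in $L_q$.** Let $A_t$ be the real self-adjoint operator on $\mathcal T_k$ that represents $Q_{p_t,1}$. Differentiating $\nabla L_1(p_t)=0$ in $t$ shows that $A_t$ vanishes on $Z_t$. By Lemma 9, its spectrum on $Z_t^\perp$ lies in $[c,1]$.

In one variable, let $T_\pm$ send $e^{\mp ikx}$ to $e^{\pm ikx}$ and annihilate the other Fourier modes. These operators are contractions in $L_q$, and they generate a unital algebra of complex dimension $5$.

The weight $H(p_t)$ has frequencies in $2k\mathbb Z^d$. So $A_t$ is a linear combination, with bounded coefficients, of tensor products of $I,T_+,T_-$, possibly composed with complex conjugation. Hence $A_t$ is bounded on $L_q$, and it lies in a real algebra of dimension at most $4\cdot5^d$. In particular it has at most $4\cdot5^d$ distinct eigenvalues.

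Put $\chi(\lambda)=\prod_i(1-\lambda/\lambda_i)$, where $\lambda_i$ runs over the distinct nonzero eigenvalues. The pseudo-inverse $A_t^+$ is the polynomial $(1-\chi(\lambda))^2/\lambda$ evaluated at $A_t$. Its degree and coefficients are bounded, so $\|A_t^+\|_{L_q\to L_q}\le C$.

**Step 2: a contraction.** On $B_t=\{h\in Z_t^\perp:\|h\|_\infty\le\delta_1\}$, define
$$G^f(h)=h-\tfrac12A_t^+\nabla L_f(p_t+h)\in Z_t^\perp .$$
By Lemma 6(2), the $L_q$ and $L_{q'}$ norms on $\mathcal T_k$ are dual up to a constant. Choose $\delta_1<\delta_0$ small, and then $\delta$ small. Lemma 10, Lemma 6(2) and Step 1 give
$$\|G^f(h)-G^f(h')\|_q\le\tfrac12\|h-h'\|_q,\qquad\|G^f(h)-G^{f'}(h)\|_q\le C_0\|f-f'\|_\infty . \tag{9}$$
Also $G^1(0)=0$. By Lemmas 9 and 10, the function $h\mapsto L_f(p_t+h)$ is strictly convex on $B_t$.

**Step 3: a supremum bound.** Let $S_i$ denote translation by $2\pi/k$ in the $i$-th variable. For $h\in\mathcal T_k$,
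$$\|h\|_\infty\le C\big(\|h\|_q+k\max_i\|S_ih-h\|_q\big). \tag{10}$$
To prove this, fix $x$ and interpolate $h$ multilinearly on the grid $x+(2\pi/k)\mathbb Z^d$. Lemma 6(3), applied to $h$ and to $S_ih-h$, bounds the $W^{1,q}$ norm of the interpolant by the right side of (10). Since $q>d$, the embedding $W^{1,q}\subset L_\infty$ bounds $|h(x)|$.

**Step 4: the fixed point.** Let $K$ be the closed set of $h\in Z_t^\perp$ with
$$\|h\|_q\le2C_0\delta,\qquad\|S_ih-h\|_q\le4\pi C_0\delta/k\quad(1\le i\le d).$$
For small $\delta$, (10) gives $\|h\|_\infty\le C\delta\le\delta_1/2$ on $K$.

Each $S_i$ fixes $p_t$ and $Z_t$ and commutes with $A_t$. So $S_iG^f(h)=G^{S_if}(S_ih)$. Since $\|f-1\|_\infty\le\delta$ and $\|S_if-f\|_\infty\le2\pi\delta/k$, (9) shows that $G^f$ maps $K$ into itself.

Its fixed point $h_t$ is a critical point of $L_f(p_t+\cdot)$ on $Z_t^\perp$. By strict convexity, it is the unique minimizer on $B_t$.

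**Step 5: the trap.** Let $N=\{p_t+h:t\in\mathbb T^3,\ h\in B_t\}$, which is compact. Every minimizer of $L_f$ on $N$ has the form $p_t+h_t$. We show that such a point is interior to $N$.

The vectors $\partial_{t_l}p_t$ are orthogonal and have norm $\tau$. So the three equations $\langle p-p_{t'},\partial_{t'_l}p_{t'}\rangle=0$ have Jacobian $-\tau^2I+O(\delta)$ in $t'$ at $(p,t')=(p_t+h_t,t)$. By the implicit function theorem, every nearby $p$ equals $p_{t'}+h$ with $h\perp Z_{t'}$ and $\|h\|_\infty<\delta_1$.

The minimizers have error at least $\beta-C\delta$, and $\|f\|_2\le1+\delta$. The constant polynomial $1$ has error at most $\delta$. Since $\beta>0.26$, for small $\delta$ the minimizers form a trap of relative error at least $1/4$. ∎

## E. Proof of Theorem 4

We treat a general spectrum $\Lambda$; the cube is the case $\alpha=1$. Rescale to $y=kx$, and use unnormalized Lebesgue measure on the torus of side $2\pi k$. This changes neither traps nor relative errors.

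Let $\mathcal T$ be the span of the allowed modes. The projection $P$ onto $\mathcal T$ is convolution with a kernel $D$ satisfying $\|D\|_2^2=D(0)\in[c,C]$. In particular $\|h\|_\infty\le C\|h\|_2$ on $\mathcal T$. Constants depend only on $d$ and $\alpha$. We choose small constants $\kappa,\epsilon,\eta$ in this order, and then take $k$ large.

**Step 1: weakly interacting sites.** Put
$$\Delta(y)=\sup_{y'\in\mathbb R^d}(1+\|y'\|)^{-d}\big(|D|+|\nabla D|\big)(y+y').$$
This function is even, and
$$\Delta(y+y')\le(1+\|y'\|)^d\Delta(y),\qquad\Delta(0)\ge c. \tag{11}$$

Let $\bar\Delta$ be its mean over the torus. For the cube, the bounds for the Dirichlet kernel give $\Delta(y)\le C\prod_i(1+|y_i|)^{-1}$ on $[-\pi k,\pi k]^d$. So $\bar\Delta\le C(\log k/k)^d$.

In general, bound the supremum of $|D|+|\nabla D|$ on each unit cube by local $L_2$ norms of derivatives, as in Lemma 6(3). Derivatives do not increase the $L_2$ norm on $\mathcal T$, and $\sum_{l\in\mathbb Z^d}(1+\|l\|)^{-2d}<\infty$. Hence $\|\Delta\|_2\le C$, and $\bar\Delta\le Ck^{-d/2}$.

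Draw $\lfloor\eta/(2\bar\Delta)\rfloor$ independent uniform points. By Markov's inequality, each point $v$ satisfies
$$\sum_{v'\ne v}\Delta(v-v')\le\eta \tag{12}$$
with probability at least $1/2$. Keeping those points gives, for some outcome, a set $\mathcal V$ of $m\ge c\eta/\bar\Delta$ sites that satisfies (12). By (11), for small $\eta$ the balls of radius $2$ about the sites are disjoint. It now suffices to construct $2^m$ traps.

**Step 2: the target.** Fix a nonnegative Schwartz function $\varphi$ on $\mathbb R^d$ with spectrum in $[-\alpha,\alpha]^d$ and $\varphi\ge1$ on the ball of radius $2$. The square of a suitably dilated real band-limited Schwartz function has these properties. Set
$$F=(y_1^2+y_2^2+\epsilon)\,\varphi,\qquad b^\pm=(y_1\pm iy_2)^2\varphi .$$
Let $F_v$ and $b_v^\pm$ be the periodizations of their translates to $v$. By Poisson summation they lie in $\mathcal T$.

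The target is $f=\sum_{v\in\mathcal V}F_v$. It is nonnegative and lies in $\mathcal T$, so its minimal loss is zero. A final rescaling makes $f\le1$.

Define the compact convex sets
$$K_v=\{P(F_v\omega):\|\omega\|_\infty\le1\}\subset\mathcal T .$$
By (11) and the rapid decay of $F$, all $u\in K_v$ and $u'\in K_{v'}$ satisfy
$$|u(y)|+|\nabla u(y)|\le C\Delta(y-v)\le C',\qquad|\langle u,u'\rangle|\le C\Delta(v-v'), \tag{13}$$
uniformly for $\epsilon\le1$. Since $F_v\in K_v$, this gives $\|f\|_2^2\le Cm$.

**Step 3: two wells at each site.** For $u=P(F_v\omega)\in K_v$, define
$$e_v(u)=\|F_v\|_2^2-\|u\|_2^2 .$$
We have $\int F_v|u|\ge\langle F_v\omega,u\rangle=\|u\|_2^2$, and therefore $\||u|-F_v\|_2^2\le e_v(u)$.

Let $\gamma_v$ be the unit circle about $v$ parallel to the $(y_1,y_2)$-plane. On it $F_v\ge1$. Both $u$ and $F_v$ are uniformly Lipschitz by (13). So there is $\kappa>0$, independent of $\epsilon$, such that $e_v(u)\le\kappa$ implies $|u|\ge1/2$ on $\gamma_v$. The winding number on $\gamma_v$ is thus locally constant on $\{e_v\le\kappa\}$, and the sets
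$$\Omega_v^\pm=\{u\in K_v:\ e_v(u)\le\kappa,\ \ u\text{ has winding number }\pm2\text{ on }\gamma_v\}$$
are compact.

For large $k$ we have $\|F_v-|b_v^\pm|\|_2\le C\epsilon$. Hence $u_v^\pm=P(F_v\operatorname{sgn}b_v^\pm)$ satisfies
$$\|u_v^\pm-b_v^\pm\|_\infty\le C\epsilon,\qquad e_v(u_v^\pm)=\|(I-P)(F_v\operatorname{sgn}b_v^\pm)\|_2^2\le C\epsilon^2 .$$
For small $\epsilon$, this shows $u_v^\pm\in\Omega_v^\pm$ and $e_v(u_v^\pm)\le\kappa/2$.

**Step 4: one minimum for each sign vector.** Fix $\sigma\in\{\pm\}^{\mathcal V}$. Let $u^*$ maximize
$$J(u)=\Big\|\sum_vu_v\Big\|_2^2\qquad\text{over }\ \Omega^\sigma=\prod_v\Omega_v^{\sigma_v}.$$
Compare $u^*$ with the point obtained by replacing one coordinate by $u_v^{\sigma_v}$. By (12) and (13), for small $\eta$,
$$e_v(u_v^*)\le\kappa/2+4C\eta<\kappa\qquad\text{for every }v.$$
So $\Omega^\sigma$ contains a neighbourhood of $u^*$ in $\prod_vK_v$.

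Let $p^*=\sum_vu_v^*$. On $\gamma_v$ we have $|p^*-u_v^*|\le C\eta<1/2$. Thus $p^*$ is nonzero on $\gamma_v$ and has winding number $2\sigma_v$ there.

Since $K_v$ is convex, local maximality implies that $u_v^*$ maximizes $\langle p^*,\cdot\rangle$ over $K_v$. Since $p^*\ne0$ almost everywhere, this forces $u^*=u(p^*)$, where
$$u_v(p)=P(F_v\operatorname{sgn}p).$$
By dominated convergence, $u(p)$ is continuous at $p^*$. So $u(p)\in\Omega^\sigma$ for $p$ near $p^*$. Using $\int f|p|=\langle p,\sum_vu_v(p)\rangle$, for such $p$ we get
$$L_f(p)=\|f\|_2^2+\Big\|p-\sum_vu_v(p)\Big\|_2^2-J(u(p))\ \ge\ \|f\|_2^2-J(u^*)=L_f(p^*). \tag{14}$$

Let $\mathcal M_\sigma$ be the compact set of all sums $p^*$ arising from maximizers of $J$ on $\Omega^\sigma$. Equality in (14) forces $p\in\mathcal M_\sigma$. So $L_f$ is constant on $\mathcal M_\sigma$ and strictly larger on the rest of a neighbourhood. The winding numbers show that the $2^m$ sets $\mathcal M_\sigma$ are pairwise disjoint.

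**Step 5: the error.** Each $p^*\in\mathcal M_\sigma$ has nonzero winding number on $\gamma_v$, so it vanishes somewhere in the disc bounded by $\gamma_v$. On the ball of radius $2$ about $v$, we have $f\ge\epsilon$, and $|\nabla p^*|\le C$ by (11)–(13). Hence $f-|p^*|\ge\epsilon/2$ on a ball of radius $c\epsilon$. Summing over the sites gives
$$L_f(p^*)\ge c\,\epsilon^{d+2}m\ge c'\|f\|_2^2 .$$
So every $\mathcal M_\sigma$ is a trap whose relative error is bounded below independently of $k$. By Step 1, $m\ge cn/\log^dn$ for the cube, and $m\ge c\sqrt{|\Lambda|}$ in general. ∎
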